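# Learning to Admit in a Large Erlang-B System: The Exact Trade-off Between the Two Regrets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispatcher controls admission to an $M/M/k/k$ system with unknown service rate. It should admit whenever there is room if service is fast, and block every job if service is slow. For a fixed system, bounded regret in the first case and logarithmic regret in the second are known to be achievable. We ask what learning costs when the arrival rate $\lambda$ and the number of servers are large. For a slow rate $\mu_0$ and a fast rate $\mu_1$, we determine both branches of the Pareto frontier between the two regrets. On the cautious branch, their product is asymptotic to the throughput times
$$\frac{\mu_1-\mu_0-\mu_0\log(\mu_1/\mu_0)}{(\sqrt{\mu_1}-\sqrt{\mu_0})^4}.$$
On the other branch, one regret has Gaussian decay in the other, with an explicit exponent. We also show that keeping the regret bounded at every fast rate, uniformly in the system size, costs order $\sqrt{\lambda\log\lambda}$ at every slow rate. A single policy attains the optimal constant at all slow rates. Our lower bounds allow continuous monitoring, while our policies see only the number of busy servers at arrivals.

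## 1. Introduction

Loss systems such as server farms and call centers often have thousands of servers. Thousands of admission decisions are then made during a single service time, so a dispatcher that is learning the service rate must commit to many jobs before most of them have finished.

We study this effect in the model of Adler et al. (2022). An admitted job earns $R$ and costs $c$ per unit of service time. Admitting is therefore optimal when the service rate $\mu$ exceeds $\theta=c/R$, and blocking is optimal when $\mu<\theta$. We call these the *fast* and *slow* regimes. Adler et al. give a policy whose regret after $n$ arrivals is $O(1)$ in the fast regime and $O(\log n)$ in the slow one. They observe that tuning for one regime hurts in the other, and they expect, without proof, that this is unavoidable. Their system is fixed, and their constants grow exponentially with its size (Remark 1).

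Our question is: *in a large system, how much regret in one regime must be paid for a given regret in the other?*

The trade-off has a simple source. With $m$ jobs in service, a fixed amount of evidence takes time of order $1/m$ to collect, and order $\lambda/m$ jobs arrive meanwhile. A dispatcher that admits $m$ jobs and then waits thus loses about $m$ in the slow regime and about $\lambda/m$ in the fast one. We make this exact. Let
$$K(x,y)=y-x+x\log(x/y)$$
be the Kullback–Leibler rate between Poisson processes of rates $x$ and $y$, and let $k$ grow in proportion to $\lambda$. Our contributions are as follows.

**1. Finite-time performance.** We give a family of policies that use only the occupancy seen by arrivals. One member has regret $O(\sqrt\lambda)$ at every fast rate and $O(\sqrt\lambda+\log n)$ at every slow rate (Theorem 1). The order $\sqrt\lambda+\log n$ cannot be improved (Corollary 1).

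**2. The regret frontier.** Fix $\mu_0<\theta<\mu_1$, and let $F(B)$ be the least regret at $\mu_1$ among policies with regret at most $B$ at $\mu_0$. Theorem 2 shows that
$$F(B)\sim\frac{K(\mu_0,\mu_1)}{(\sqrt{\mu_1}-\sqrt{\mu_0})^4}\cdot\frac{\min(\lambda,k\mu_1)}{B}\qquad\text{if }\log n\ll B\ll\sqrt\lambda,$$
$$\log\frac{F(B)}{\sqrt\lambda}\sim-\frac{K(\mu_0,\mu_1)B^2}{2\lambda}\qquad\text{if }\sqrt\lambda+\log n\ll B\ll\lambda.$$
On the first branch, the frontier is approached by keeping the occupancy proportional to the square root of the largest likelihood ratio seen so far.

**3. The price of bounded regret.** If the regret stays bounded at every fast rate as the system grows, then at every slow rate $\mu$ it is asymptotically at least
$$\Gamma(\mu)=\max\left\{\sqrt{\frac{\lambda\log\lambda}{K(\mu,\theta)}},\ \frac{\mu\log n}{K(\mu,\theta)}\right\}.\tag{1}$$
One policy attains this for all $\mu<\theta$ (Theorem 3). The second term is the classical bound of Lai and Robbins (1985). The first is new, and it dominates at all horizons up to $e^{\sqrt\lambda}$.

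### 1.1 Related Work

**Queueing systems.** The closest work is Adler et al. (2022), whose model and regret we use. Cohen et al. (2024) learn an admission threshold in an $M/M/1$ queue. Anselmi et al. (2022) and Weber et al. (2024) study how regret depends on the size of the state space. The former control the speed of a single server. The latter treat multi-server admission control, but with a known service rate. We know of no earlier sharp dependence on system size when the service rate is unknown.

**Bandits with delayed feedback.** Eick (1988) studies a Bayesian bandit with censored geometric lifetimes and describes the structure of its optimal policies. Regret bounds for delayed feedback typically add a term linear in the mean delay (Joulani et al. 2013). Schlisselberg et al. (2025) show, using deterministic delays, that a linear term is necessary even when the delay is itself the cost. Our mean delay is $\lambda/\mu$ decisions, and exponential service reduces its price to the square root. Lattimore (2015) finds a product-form frontier for worst-case regrets in bandits without delay, where the product is governed by the horizon. Ours holds at fixed parameters and is governed by the throughput. One step of our algorithm is the KL-UCB rule (Cappé et al. 2013).

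**Irreversible investment.** Laiho et al. (2025) and Ekström et al. (2024) solve discounted Bayesian problems in which irreversible actions speed up learning. Policies driven by a running maximum are standard in irreversible investment, including under Lévy shocks (Riedel and Su 2011), and they suggested our square-root rule.

### 1.2 Organization

Section 2 gives the model. Section 3 presents the policy and its finite-time analysis, and Section 4 proves the lower bounds. Section 5 matches the two, and Section 6 concludes. Three auxiliary lemmas are proved in the Appendix.

## 2. Problem Formulation

Jobs arrive at the epochs $t_1<t_2<\cdots$ of a Poisson process with known rate $\lambda$. There are $k$ servers, initially idle, and no waiting room. Service times are independent and exponential with unknown rate $\mu>0$. Arrival $i$ finds $N_i$ busy servers. We set $A_i=1$ if it is admitted, which requires $N_i<k$, and $A_i=0$ otherwise. Policies may be randomized.

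Let $A_i^*$ be the decisions in a system that admits whenever there is room if $\mu>\theta$, and never admits if $\mu<\theta$.

**Definition 1** (Adler et al. 2022). The regret of a policy after $n$ arrivals is
$$\mathcal R_n(\mu)=\Big|\mathbb E\sum_{i=1}^n(A_i-A_i^*)\Big|.$$

The expected reward lost is $|R-c/\mu|\,\mathcal R_n(\mu)$, so our results also describe the regret in reward.

All asymptotic notation refers to a sequence of systems with
$$\lambda\to\infty,\qquad k/\lambda\to\kappa\in(0,\infty),\qquad n/\lambda\to\infty,$$
while $\theta$ and the service rates stay fixed. This covers underloaded, critically loaded and overloaded systems. The policy may vary along the sequence, and "w.h.p." means with probability tending to one. The letters $C$ and $\gamma$ denote positive constants that depend only on $\mu$, $\theta$ and a bound $\bar\kappa\ge k/\lambda$.

In the slow regime, the regret is the expected number of admissions. In the fast regime, an unnecessary block may cost less than one admission, because it leaves a server free. The next lemma, proved in Appendix A.1, computes this cost.

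**Lemma 1.** *Let $\mu>\theta$. There are numbers $w_m(j)\in[0,1]$ such that, for every policy,*
$$\mathcal R_n(\mu)=\mathbb E\sum_{i=1}^n\mathbf 1\{N_i<k,\ A_i=0\}\,w_{n-i}(N_i).$$
*Let $w=\min(1,\kappa\mu)$ and $j_\lambda=o(\lambda)$. Uniformly over $j\le j_\lambda$, we have $w_m(j)\ge w-o(1)$ for all $m\ge0$, and $w_m(j)\le w+o(1)$ for all $m\ge n/2$.*

## 3. Proposed Dispatching Policy

### 3.1 Synthetic Clock Derivation

The natural clock for learning $\mu$ is the *exposure*, the time integral of the occupancy. It is known as total time on test in life testing (Epstein and Sobel 1955). The dispatcher cannot compute it, because it does not see departure epochs. It does know the order of events: between arrivals $i-1$ and $i$, the occupancy passes through the levels $N_{i-1}+A_{i-1},\dots,N_i$, where $N_0=A_0=0$.

For each such level $j$, the dispatcher draws an independent exponential holding time with rate $\lambda+j\theta$. Joining these gives a *synthetic* occupancy path $\tilde N(t)$ with the same sequence of events as the real one. In this section, $S(t)=\int_0^t\tilde N(u)\,du$ is its exposure, $S_i$ is the exposure at arrival $i$, and $\Pi(s)$ is the number of departures by exposure $s$. Define
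$$r_j=\frac{\lambda+j\theta}{\lambda+j\mu},\qquad\mu'=\theta+\frac{\mu-\theta}{1+\bar\kappa\mu}.$$
Note that $\mu'$ is on the same side of $\theta$ as $\mu$, and that $r_j\to1$ when $j=o(\lambda)$.

**Lemma 2.** *Suppose that decisions depend only on the synthetic path. At occupancy $j$, this path has arrivals at rate $\lambda r_j$ and departures at rate $j\mu r_j$. It can be constructed from a unit-rate planar Poisson process so that, with $\Pi_x(s)$ the number of points in $[0,s]\times[0,x]$:*

*(a) $\Pi$ lies between $\Pi_\mu$ and $\Pi_{\mu'}$;*

*(b) as long as the occupancy has not exceeded $j$, $\Pi$ lies between $\Pi_\mu$ and $\Pi_{\mu r_j}$.*

*Proof.* From level $j$, the next event is a departure with probability $j\mu/(\lambda+j\mu)$, independently of the past and of the synthetic holding time. Multiplying by $\lambda+j\theta$ gives the rates. Departures thus occur at rate $\mu r_j$ per unit of exposure. Let a planar point $(s,y)$ cause a departure at exposure $s$ when $y\le\mu r_j$. Both claims then follow from
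$$\mu r_j-\theta=(\mu-\theta)\frac{\lambda}{\lambda+j\mu}.\qquad\square$$

We use the same planar process for all $\lambda$ and $k$.

### 3.2 The Learning Algorithm

The policy uses two statistics:
$$G(s)=sK\big(\Pi(s)/s,\theta\big)\,\mathbf 1\{\Pi(s)<\theta s\},\qquad W(s)=\max_{u\le s}\big(\Pi(u)-\theta u\big).$$
They measure the evidence for the slow and the fast regime, respectively. The process $G$ starts at zero and has no upward jumps. Let $\tau_y=\inf\{s:G(s)\ge y\}$.

> **Algorithm 1.**
> **Input:** $b\ge1$, $h\ge0$, a positive nondecreasing cap profile $\phi$, and a switching exposure $\tau\le\tau_h$.
> **Default:** $\phi=(1+W)^2$ and $\tau=\tau_h$.
> At arrival $i$, extend the synthetic path and proceed as follows.
> 1. If $N_i=k$, block.
> 2. Otherwise, if $G(S_i)>h+\log i$, block.
> 3. Otherwise, if $S_i\ge\tau$ and $N_i\ge b\,\phi(S_i)$, block.
> 4. Otherwise, admit.

We require that $\phi(s)$ and the event $\{\tau\le s\}$ be determined by $\Pi$ on $[0,s]$ and by the occupancy before exposure $s$. The algorithm does not use $n$.

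Step 2 is the KL-UCB rule in the exposure clock. Step 3 limits the number of jobs at risk and raises the limit as favorable evidence arrives. The exposure grows without bound almost surely: otherwise the system would eventually stay empty with $G$ constant, and Steps 1–3 would then stop blocking.

### 3.3 Finite-time Performance Analysis

We begin with tail bounds, which are proved in Appendix A.2. Let
$$Q(y)=\sup\{\Pi(s):G(s)\le y\}.$$

**Lemma 3.** *(a) If $\mu>\theta$, then $\mathbb P(\tau_y<\infty)\le Ce^{-(1+2\gamma)y}$ for all $y\ge0$. Moreover, $(1+W(s))^{-2}\le v(s)$, where $v$ depends only on $\Pi_{\mu'}$ and $V=\int_0^\infty v(s)\,ds$ has finite moments of all orders.*

*(b) For $0<x<z<\theta$, there is a random variable $\ell$, depending only on $\Pi_x$ and having finite moments of all orders, such that on the event $\{\Pi\le\Pi_x\}$, for all $y\ge0$,*
$$W(\infty)\le z\ell,\qquad\tau_y\le\ell+\frac{y}{K(z,\theta)},\qquad Q(y)\le z\ell+\frac{zy}{K(z,\theta)}.$$

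For almost every $s$, exactly one synthetic time has exposure $s$. Let $\omega(s)\in[0,1]$ be the cost that Lemma 1 would charge for blocking an arrival at that time. It is zero if the system is full or $n$ arrivals have already occurred. Let $I$ be the number of admitted arrivals with $S_i<\tau$.

**Lemma 4.** *(a) If $\mu>\theta$, then*
$$\mathcal R_n(\mu)\le Ce^{-(1+2\gamma)h}+\frac\lambda b\,\mathbb E\int_\tau^\infty\frac{\omega(s)}{\phi(s)}\,ds.$$
*(b) The occupancy never exceeds $I+1+b\phi(\infty)$, and*
$$\sum_{i\le n}A_i\le\max\{I,\ Q(h+\log n)\}+1+b\phi(\infty).$$

*Proof.* (a) Step 2 can block arrival $i$ only if $\tau_{h+\log i}<\infty$. Summing Lemma 3(a) over $i$ gives the first term. Synthetic arrivals have rate $\lambda r_j\le\lambda$, so the expected cost of Step 3 is at most
$$\lambda\,\mathbb E\int_0^\infty\omega(S)\,\mathbf 1\{S\ge\tau,\ \tilde N\ge b\phi(S)\}\,dt\le\lambda\,\mathbb E\int_0^\infty\omega(S)\,\mathbf 1\{S\ge\tau\}\frac{\tilde N}{b\phi(S)}\,dt.$$
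Substituting $ds=\tilde N\,dt$ gives the second term.

(b) An admitted arrival with $S_i\ge\tau$ has $N_i<b\phi(\infty)$, which proves the occupancy bound. Now let $i\le n$ be the last admitted arrival. If $S_i<\tau$, the number of admissions is at most $I$. Otherwise it equals $\Pi(S_i)+N_i+1$, and Step 2 gives $\Pi(S_i)\le Q(h+\log n)$. $\square$

It remains to bound the admissions made before the cap is switched on.

**Lemma 5.** *If $\mu<\theta$ and $h\ge1$, then $\mathbb EI^2\le C(h^2+\lambda h)$. If also $h\to\infty$ and $h=o(\lambda)$, then*
$$I\le\sqrt{2\lambda\tau}+o_P(\sqrt{\lambda h}).$$

*Proof.* Let $U=\sum_iN_i\mathbf 1\{S_i<\tau\}$. For $l\le I$, the $l$-th admitted arrival finds at least $l-1-\Pi(\tau)$ jobs. Hence $U\ge\frac12\big((I-1-\Pi(\tau))^+\big)^2$. Since $\Pi(\tau)\le\Pi(\tau_h)\le Q(h)$,
$$I\le1+Q(h)+\sqrt{2U}.\tag{2}$$
The compensator of $U$ is
$$\hat U=\lambda\int_0^\infty r_{\tilde N}\tilde N\,\mathbf 1\{S<\tau\}\,dt\le\lambda\tau\,r_I\le\lambda\tau\,\theta/\mu,$$
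because $r_j$ increases in $j$ and the occupancy before $\tau$ is at most $I$. Lemma 3(b) with $x=\mu'$ gives $\mathbb E\tau\le Ch$ and $\mathbb EQ(h)^2\le Ch^2$. The first claim now follows from (2).

Under the additional assumptions, $I=o_P(\lambda)$, so $r_I\to1$ in probability. Also,
$$\mathbb E(U-\hat U)^2\le k\,\mathbb E\hat U=O(\lambda^2h)=o(\lambda^2h^2).$$
Thus $U\le\lambda\tau+o_P(\lambda h)$. Since $Q(h)=O_P(h)=o_P(\sqrt{\lambda h})$, (2) gives the second claim. $\square$

**Theorem 1.** *Run Algorithm 1 with the default $\phi$ and $\tau$, and with $h=0$ or $h\ge1$. For all $\lambda$, all $k\le\bar\kappa\lambda$ and all $n$,*
$$\mathcal R_n(\mu)\le C(1+\lambda/b)\,e^{-(1+\gamma)h}\qquad\text{if }\mu>\theta,$$
$$\mathcal R_n(\mu)\le\Big(\mathbb E\Big[\Big(\sum_{i\le n}A_i\Big)^2\Big]\Big)^{1/2}\le C\big(b+\sqrt{\lambda h}+h+\log n\big)\qquad\text{if }\mu<\theta.$$

*Proof.* The integral in Lemma 4(a) is at most $V\mathbf 1\{\tau_h<\infty\}$. By Hölder's inequality and Lemma 3(a), its mean is at most $Ce^{-(1+\gamma)h}$. This proves the first bound. The second follows from Lemma 4(b), Lemma 3(b) with $x=\mu'$, and Lemma 5, noting that $I=0$ when $h=0$. $\square$

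**Remark 1.** The policy analyzed by Adler et al. (2022) updates its rule only when an arrival finds the system empty. During its first busy period, it admits with a fixed probability $p>0$. That period alone contains on average $\sum_{j<k}(p\lambda/\mu)^j/j!$ admissions, which is exponential in $\lambda$. With $b=\sqrt\lambda$ and $h=0$, Theorem 1 gives regret $O(\sqrt\lambda+\log n)$.

## 4. Lower Bounds for Arbitrary Policies

In this section, the dispatcher may observe the real occupancy $N(t)$ at all times, and $S$, $S_i$ and $\Pi$ refer to the real path. We construct the system from the arrival process, the policy's random seeds and an independent Poisson process $\Pi$ of rate $\mu$. The number of departures by time $t$ is $\Pi(S(t))$.

Let $\mathcal G_s$ be generated by all arrival epochs, all seeds, and $\Pi$ on $[0,s]$. The evolution through decision $i$ reads $\Pi$ only on $[0,S_i]$. Thus $S_i$ is a finite stopping time for $(\mathcal G_s)$, and the first $i$ decisions are $\mathcal G_{S_i}$-measurable.

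Fix $\mu_0<\theta<\mu_1$, with corresponding laws $\mathbb P_0$ and $\mathbb P_1$, and write
$$K_0=K(\mu_0,\mu_1),\qquad H=(\sqrt{\mu_1}-\sqrt{\mu_0})^2,\qquad w=\min(1,\kappa\mu_1).$$
The density of $\mathbb P_1$ with respect to $\mathbb P_0$ on $\mathcal G_s$, and its running maximum, are
$$L(s)=(\mu_1/\mu_0)^{\Pi(s)}e^{-(\mu_1-\mu_0)s},\qquad\bar L(s)=\max_{u\le s}L(u).\tag{3}$$
The constant in the frontier comes from three identities, proved in Appendix A.3.

**Lemma 6.**
$$\mathbb E_1\int_0^\infty\frac{ds}{\bar L(s)}=\frac1{K_0},\qquad\mathbb E_1\int_0^\infty\frac{ds}{\sqrt{\bar L(s)}}=\frac1H,\qquad\mathbb E_0\sqrt{\bar L(\infty)}=\frac{K_0}H.$$

**Proposition 1.** *If $\mathcal R_n(\mu_0)\le B$ with $1\le B=o(\sqrt\lambda)$, then*
$$\mathcal R_n(\mu_1)\ge(1-o(1))\frac{K_0}{H^2}\cdot\frac{w\lambda}{B}.$$

*Proof.* Let $m=\lceil\sqrt\lambda\rceil$, and let $J$ be the smaller of $n$ and the index of the $m$-th admitted arrival. At least $J-m$ of the first $J$ arrivals are blocked, all at occupancy below $m$. By Lemma 1,
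$$\mathcal R_n(\mu_1)\ge(w-o(1))(\mathbb E_1J-m).$$
Since $m=o(\lambda/B)$, it suffices to show that $\mathbb E_1J\ge(1-o(1))K_0\lambda/(H^2B)$. Passing to a subsequence, we may assume that $\mathbb E_1J=O(\lambda/B)$.

First, we show that $S_J\to\infty$ in $\mathbb P_1$-probability. Markov's inequality gives $\mathbb P_1(J=n)\to0$. For fixed $s$, the event $E=\{J<n,\ S_J\le s\}$ belongs to $\mathcal G_s$, and $\mathbb P_0(E)\le B/m\to0$. The $\mathbb P_0$-law of $L(s)$ does not depend on $\lambda$, so $\mathbb P_1(E)=\mathbb E_0[L(s)\mathbf 1_E]\to0$. This proves the claim. By Lemma 6,
$$\mathbb E_1\int_0^{t_J}\frac{N(t)}{\sqrt{\bar L(S(t))}}\,dt=\mathbb E_1\int_0^{S_J}\frac{ds}{\sqrt{\bar L(s)}}\longrightarrow\frac1H.\tag{4}$$

Next, we use the constraint at $\mu_0$. For $t\le t_n$, we have $N(t)\le\sum_{i\le n}A_i\mathbf 1\{t_i\le t\}$. By the strong Markov property, $\bar L(S_i+u)\ge L(S_i)\bar L'(u)$, where $\bar L'$ is a copy of $\bar L$ independent of $\mathcal G_{S_i}$. Therefore
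$$\mathbb E_1\int_0^{t_J}\frac{N(t)^2}{\bar L(S(t))}\,dt\le\sum_{i\le n}\mathbb E_1\Big[A_i\int_{S_i}^\infty\frac{ds}{\bar L(s)}\Big]\le\frac1{K_0}\sum_{i\le n}\mathbb E_1\frac{A_i}{L(S_i)}=\frac1{K_0}\sum_{i\le n}\mathbb E_0A_i\le\frac B{K_0}.\tag{5}$$

By the Cauchy–Schwarz inequality, the square of the left side of (4) is at most $\mathbb E_1t_J$ times the left side of (5). Hence $\mathbb E_1t_J\ge(1-o(1))K_0/(H^2B)$. Wald's identity, $\mathbb E_1J=\lambda\,\mathbb E_1t_J$, completes the proof. $\square$

For larger budgets, a single change of measure suffices. Part (b) below is the Lai–Robbins argument in the exposure clock.

**Proposition 2.** *Suppose that $\mathcal R_n(\mu_0)\le B$.*

*(a) If $B/\sqrt\lambda\to\infty$ and $B=o(\lambda)$, then $\mathcal R_n(\mu_1)\ge\sqrt\lambda\,\exp\big(-(1+o(1))K_0B^2/(2\lambda)\big)$.*

*(b) If $B\to\infty$ and $\lambda B=o(n)$, then $\mathcal R_n(\mu_1)\ge n\exp\big(-(1+o(1))K_0B/\mu_0\big)$.*

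*Proof.* Under $\mathbb P_0$, $s^{-1}\log L(s)\to-K_0$. So if $s\to\infty$ and $E\in\mathcal G_s$ has $\mathbb P_0(E)$ bounded away from zero, then
$$\mathbb P_1(E)=\mathbb E_0[L(s)\mathbf 1_E]\ge e^{-(1+o(1))K_0s}.\tag{6}$$
Fix $\epsilon>0$. With $\mathbb P_0$-probability at least $\epsilon/(1+\epsilon)$, at most $(1+\epsilon)B$ of the $n$ arrivals are admitted. Call this event $D$.

(a) Let $j=\lceil(1+2\epsilon)B\rceil$ and $s=(1+\epsilon)j^2/(2\lambda)$. We have $S_j\le\sum_{i=2}^j(i-1)(t_i-t_{i-1})$, which is at most $s$ w.h.p. by Chebyshev's inequality. Let $E\in\mathcal G_s$ be the event that $S_j\le s$ and at least $\epsilon B$ of the first $j$ arrivals are blocked. It contains $D\cap\{S_j\le s\}$, so (6) applies. These arrivals find occupancy below $j=o(\lambda)$, so Lemma 1 gives
$$\mathcal R_n(\mu_1)\ge(w-o(1))\,\epsilon B\,e^{-(1+o(1))K_0s}.$$
Since $\epsilon$ is arbitrary and $B/\sqrt\lambda\to\infty$, the claim follows.

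(b) Let $s=(1+2\epsilon)B/\mu_0$. Under $\mathbb P_0$, we have $\Pi(s)>(1+\epsilon)B$ w.h.p., and on $D$ this forces $S_n\le s$. The expected number of arrivals with $N_i\ge1$ and $S_i\le s$ is at most $\lambda s=o(n)$. Hence (6) applies to the event that $S_n\le s$ and at least $n/2$ arrivals are blocked at an empty system. Apply Lemma 1 and let $\epsilon\downarrow0$. $\square$

## 5. Large-system Analysis

### 5.1 The Regret Frontier

Let $F(B)$ be the infimum of $\mathcal R_n(\mu_1)$ over policies with $\mathcal R_n(\mu_0)\le B$. The following theorem holds whether policies may monitor the system continuously or see only the sequence $(N_i)$.

**Theorem 2.** *Suppose that $\log n=o(B)$.*

*(a) If $B=o(\sqrt\lambda)$, then*
$$F(B)\sim\frac{K(\mu_0,\mu_1)}{(\sqrt{\mu_1}-\sqrt{\mu_0})^4}\cdot\frac{\min(\lambda,k\mu_1)}{B}.$$

*(b) If $B/\sqrt\lambda\to\infty$ and $B=o(\lambda)$, then*
$$F(B)=\sqrt\lambda\,\exp\Big(-(1+o(1))\frac{K(\mu_0,\mu_1)B^2}{2\lambda}\Big).$$

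*Proof.* The lower bounds are Propositions 1 and 2(a). For the upper bounds, fix $\epsilon\in(0,1)$ and return to the synthetic path.

**(a)** Compute $\bar L$ from the synthetic $\Pi$ by (3). Run Algorithm 1 with $h=\tau=0$ and
$$b=(1-\epsilon)\frac{BH}{K_0},\qquad\phi(s)=\min\Big\{\sqrt{\bar L(s\wedge M)},\ M\Big\}+\eta\,(1+W(s))^2,$$
where the constants $\eta>0$ and $M$ are chosen below, in that order.

Let $\mu\in\{\mu_0,\mu_1\}$ and fix $s$. The occupancy up to exposure $s$ is at most $1+b\phi(s)$, which is $O_P(B)$ by Lemma 2(a). By Lemma 2(b),
$$\text{w.h.p., up to exposure }s,\text{ the occupancy is at most }\sqrt\lambda\text{ and }\Pi=\Pi_\mu.\tag{7}$$

Under $\mu_0$, the first term of $\phi(\infty)$ is a bounded function of $\Pi$ on $[0,M]$. So (7) and Lemmas 3(b) and 6 give
$$\mathbb E\phi(\infty)\le K_0/H+C\eta+o(1).$$
Choose $\eta$ so that $C\eta\le\epsilon K_0/H$. Lemma 4(b) then gives
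$$\mathcal R_n(\mu_0)\le(1-\epsilon^2+o(1))B+O(\log n),$$
which is eventually at most $B$.

Under $\mu_1$, we claim that the number of arrivals with $S_i\le s$ is $O_P(\lambda)$. Those with $N_i\ge1$ have expected number at most $\lambda s$. Of those with $N_i=0$, at most $\Pi(s)+1$ are admitted. The rest are blocked in Step 2 and have expected number $O(1)$. This proves the claim.

Since $n/\lambda\to\infty$, Lemma 1 and (7) now show that $\omega(s)\to w$ in probability. Let $\phi^\circ$ be the profile computed from $\Pi_{\mu_1}$. As $\omega/\phi\le v/\eta$, dominated convergence and (7) give
$$\mathbb E\int_0^\infty\frac{\omega(s)}{\phi(s)}\,ds\longrightarrow w\,\mathbb E\int_0^\infty\frac{ds}{\phi^\circ(s)}.$$
By the same domination and Lemma 6, the right side is at most $(1+\epsilon)w/H$ once $M$ is large. Lemma 4(a) yields
$$\mathcal R_n(\mu_1)\le\frac{1+\epsilon+o(1)}{1-\epsilon}\cdot\frac{K_0}{H^2}\cdot\frac{w\lambda}B.$$
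Let $\epsilon\downarrow0$ and note that $w\lambda\sim\min(\lambda,k\mu_1)$.

**(b)** Fix $\mu_0<z<\theta<x<\mu_1$. Use the default $\phi$, and set
$$s_1=(1-\epsilon)\frac{B^2}{2\lambda},\qquad h=K_0s_1,\qquad b=\sqrt\lambda.$$
Then $h\to\infty$ and $h=o(B)$. Let $E$ be the event that $\Pi(s_1)\le zs_1$ and the occupancy before exposure $s_1$ is at most $\sqrt{B\lambda}$. Take $\tau=\tau_h\wedge s_1$ on $E$, and $\tau=\tau_h$ otherwise.

Under $\mu_0$, Lemma 5 gives $\mathbb EI^2=O(B^2)$. By Lemmas 3(b) and 4(b), the largest occupancy ever reached is then $O_P(B)$. Lemma 2(b) and the law of large numbers show that $E$ holds w.h.p. Hence $\tau\le s_1$ w.h.p., and Lemma 5 gives $I\le\sqrt{1-\epsilon}\,B+o_P(B)$. Since $I/B$ is uniformly integrable, Lemma 4(b) yields
$$\mathcal R_n(\mu_0)\le\big(\sqrt{1-\epsilon}+o(1)\big)B+O(h+\log n+\sqrt\lambda),$$
which is eventually at most $B$.

Under $\mu_1$ and for large $\lambda$, Lemma 2(b) shows that $E$ implies $\Pi_x(s_1)\le zs_1$. By the Chernoff bound, this has probability at most $e^{-s_1K(z,x)}$. Since $K(z,x)\le K_0$, Lemma 3(a) gives $\mathbb P(\tau<\infty)=O(e^{-s_1K(z,x)})$. By Lemma 4(a) and Hölder's inequality,
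$$\mathcal R_n(\mu_1)\le Ce^{-h}+\sqrt\lambda\,\mathbb E\big[V\mathbf 1\{\tau<\infty\}\big]=O\big(\sqrt\lambda\,e^{-(1-\epsilon)s_1K(z,x)}\big).$$
Let $\epsilon\downarrow0$, $z\downarrow\mu_0$ and $x\uparrow\mu_1$. $\square$

**Remark 2.** The profile in part (a) lies between $\eta(1+W)^2$ and $(M+\eta)(1+W)^2$. So although this policy is tuned to one pair of rates, its regret is $O(\lambda/B)$ at every fast rate and $O(B+\log n)$ at every slow rate.

**Corollary 1.** *The infimum over policies of $\max\{\mathcal R_n(\mu_0),\mathcal R_n(\mu_1)\}$ is $\Theta(\sqrt\lambda+\log n)$.*

*Proof.* The upper bound is Theorem 1 with $b=\sqrt\lambda$ and $h=0$. Suppose that, along a subsequence, both regrets are at most $B=o(\sqrt\lambda+\log n)$. We may enlarge $B$ so that $B\to\infty$. If $\log n\le\sqrt\lambda$ along a further subsequence, Proposition 1 gives a contradiction. Otherwise $\lambda<\log^2n$ eventually, and Proposition 2(b) gives $\mathcal R_n(\mu_1)\ge n^{1-o(1)}$, again a contradiction. $\square$

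### 5.2 The Price of Bounded Regret

We now require the guarantee of bounded regret in the fast regime to hold uniformly in the system size. Recall $\Gamma$ from (1).

**Theorem 3.** *(a) If $\mathcal R_n(\nu)\le\lambda^{o(1)}$ for every $\nu>\theta$, then $\mathcal R_n(\mu)\ge(1-o(1))\Gamma(\mu)$ for every $\mu<\theta$. This holds even with continuous monitoring.*

*(b) Algorithm 1 with the default $\phi$ and $\tau$, $b=\sqrt\lambda$ and $h=\frac12\log\lambda$ satisfies*
$$\sup_{m\ge1}\mathcal R_m(\nu)\to0\ \text{ for every }\nu>\theta,\qquad\mathcal R_n(\mu)\sim\Gamma(\mu)\ \text{ for every }\mu<\theta.$$

*Proof.* (a) Fix $\nu>\theta$ and $\epsilon\in(0,1)$. If
$$\mathcal R_n(\mu)^2\le(1-\epsilon)\frac{\lambda\log\lambda}{K(\mu,\nu)}$$
along a subsequence, then Proposition 2(a) gives $\mathcal R_n(\nu)\ge\lambda^{\epsilon/2-o(1)}$, contrary to the hypothesis.

The second term of $\Gamma$ matters only when $\log n>\sqrt\lambda$. In that case, if $\mathcal R_n(\mu)\le(1-\epsilon)\mu\log n/K(\mu,\nu)$ along a subsequence, then Proposition 2(b) gives $\mathcal R_n(\nu)\ge n^{\epsilon-o(1)}$, again contrary to the hypothesis. Let $\epsilon\downarrow0$ and $\nu\downarrow\theta$.

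(b) At a fast rate, Theorem 1 bounds the regret by $O(\lambda^{-\gamma/2})$ at all horizons.

Let $\mu<x<z<\theta$. By Lemmas 3(b), 4(b) and 5, the largest occupancy ever reached is $O_P(\sqrt{\lambda\log\lambda})$. So $\Pi\le\Pi_x$ on $[0,\infty)$ w.h.p., by Lemma 2(b). Lemmas 3(b) and 5 then give
$$I\le\sqrt{\frac{\lambda\log\lambda}{K(z,\theta)}}+o_P(\Gamma),\qquad Q(h+\log n)\le\frac{z\log n}{K(z,\theta)}+o_P(\Gamma),\qquad b\phi(\infty)=o_P(\Gamma),$$
where $\Gamma=\Gamma(\mu)$. By Lemma 4(b), $\sum_{i\le n}A_i\le\Gamma(z)+o_P(\Gamma)$. The second-moment bound in Theorem 1 makes $\sum_{i\le n}A_i/\Gamma$ uniformly integrable, so $\mathcal R_n(\mu)\le\Gamma(z)+o(\Gamma)$. Let $z\downarrow\mu$ and combine with (a). $\square$

## 6. Conclusions and Future Work

In a large Erlang-B system, the main cost of learning the service rate comes from decisions made while the first admitted jobs are still in service. We determined how this cost can be divided between the two regimes, and the price of removing it from the fast one. To leading order, continuous monitoring improves none of these results over counting busy servers at arrivals.

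We have no formula for the frontier when $B$ is a constant multiple of $\sqrt\lambda$, where the two branches meet. We have also not treated waiting rooms or general service distributions. For the latter, we expect the frontier to depend on the distribution near zero, even though the optimal admission rule depends only on its mean.

## Appendix A. Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 1

Suppose that $j$ jobs are present just after a decision. Let $u_m(j)$ be the expected number of the next $m$ arrivals admitted by the rule that admits whenever there is room. For $j<k$, set
$$w_m(j)=1+u_m(j+1)-u_m(j).$$
The sequence $Y_i=\sum_{l\le i}A_l+u_{n-i}(N_i+A_i)$ starts at $u_n(0)$ and ends at $\sum_{l\le n}A_l$. The one-step recursion for $u$ gives
$$\mathbb E[Y_{i-1}-Y_i]=\mathbb E\big[\mathbf 1\{N_i<k,\ A_i=0\}\,w_{n-i}(N_i)\big].$$
Summing over $i$ proves the identity, once we know that $w_m(j)\ge0$.

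Couple two systems that follow this rule and share $j$ initial jobs, the second holding one extra job. Let $\sigma$ be the time at which the first system fills. If the extra job leaves before $\sigma$, the systems merge with equal numbers of admissions. Otherwise, the first system gains one admission at $\sigma$, after which both are full and can be coupled identically. Thus $1-w_m(j)$ is the probability that $\sigma$ occurs within $m$ arrivals and before the extra job leaves. Consequently $w_m(j)\in[0,1]$, and
$$0\le w_m(j)-\big(1-\mathbb Ee^{-\mu\sigma}\big)\le\Big(\frac\lambda{\lambda+\mu}\Big)^m.\tag{8}$$

The transform is a familiar ratio of Erlang-B probabilities (Krishnan and Ott 1986). To derive it, let
$$f(j)=\sum_{l=0}^j\frac{j!}{(j-l)!}\Big(\frac\mu\lambda\Big)^l.$$
The recursion $\lambda f(j+1)=\lambda+(j+1)\mu f(j)$ implies
$$\lambda\big(f(j+1)-f(j)\big)+j\mu\big(f(j-1)-f(j)\big)=\mu f(j).$$
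So $e^{-\mu t}f(N(t))$, stopped at $\sigma$, is a bounded martingale, and $\mathbb Ee^{-\mu\sigma}=f(j)/f(k)$. Now $f(j)\to1$ uniformly over $j\le j_\lambda$, while $f(k)\to\sum_{l\ge0}(\kappa\mu)^l$, which may be infinite. Hence $1-f(j)/f(k)\to\min(1,\kappa\mu)$. Since $n/\lambda\to\infty$, (8) completes the proof. $\square$

### A.2 Proof of Lemma 3

(a) Write $x=\mu'>\theta$, so that $\Pi\ge\Pi_x$. For $y>0$ and an integer $d\ge0$, let $s_d>d/\theta$ solve $s_dK(d/s_d,\theta)=y$. The left side is increasing in $s_d$ on this range. If $G(s)\ge y$ and $\Pi(s)=d$, then $s\ge s_d$, and hence $\Pi_x(s_d)\le d$.

For $0\le u\le\theta$, we have $K(u,x)\ge K(u,\theta)+K(\theta,x)$ and $K(u,\theta)\le\theta$. The latter gives $s_d\ge(d+y)/(2\theta)$. The Chernoff bound therefore yields
$$\mathbb P(\tau_y<\infty)\le\sum_{d\ge0}e^{-s_dK(d/s_d,x)}\le e^{-y}\sum_{d\ge0}e^{-2\gamma(d+y)},\qquad\gamma=\frac{K(\theta,x)}{4\theta}.$$
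This proves the first claim, the case $y=0$ being trivial.

For the second, let $v$ be $(1+W)^{-2}$ computed from $\Pi_x$. Fix $z\in(\theta,x)$, and let $\ell=\sup\{s:\Pi_x(s)\le zs\}$. Chernoff bounds on unit intervals show that $\ell$ has an exponential tail. For $s>\ell$, we have $v(s)\le(1+(z-\theta)s)^{-2}$. Hence $V\le\ell+1/(z-\theta)$.

(b) Let $\ell=\sup\{s:\Pi_x(s)\ge zs\}$, which likewise has an exponential tail. For $s\ge\ell$, we have $\Pi(s)\le zs$, and therefore $G(s)\ge sK(z,\theta)$. This gives $W(\infty)\le\Pi(\ell)\le z\ell$ and the bound on $\tau_y$. It also shows that $G(s)\le y$ forces $s\le\bar s=\ell+y/K(z,\theta)$, and then $\Pi(s)\le\Pi(\bar s)\le z\bar s$. $\square$

### A.3 Proof of Lemma 6

Under $\mathbb P_1$, $X=\log L$ is a Lévy process with positive mean and no downward jumps. We have $\mathbb E_1e^{-pX(s)}=e^{s\psi(p)}$, where
$$\psi(p)=\mu_1^{1-p}\mu_0^p-(1-p)\mu_1-p\mu_0.$$
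Let $Y(s)=-\inf_{u\le s}X(u)$ and $Z=X+Y$. By time reversal, $Z(s)$ has the law of $\log\bar L(s)$. The martingale $e^{-X}$ has no upward jumps and tends to zero, so $\mathbb P_1(Y(\infty)\ge y)=e^{-y}$ and $\mathbb E_1Y(\infty)=1$.

The process $Y$ is continuous and increases only when $Z=0$. Itô's formula, in the form used by Kella and Whitt (1992), gives for $0<p<1$
$$\mathbb E_1e^{-pZ(t)}-1=\psi(p)\int_0^t\mathbb E_1e^{-pZ(s)}\,ds-p\,\mathbb E_1Y(t).$$
Since $Z(t)\to\infty$, letting $t\to\infty$ yields
$$\mathbb E_1\int_0^\infty\bar L(s)^{-p}\,ds=\frac{p-1}{\psi(p)}.$$
Now $\psi(1/2)=-H/2$, $\psi(1)=0$ and $\psi'(1)=K_0$. Letting $p\uparrow1$ gives the first identity, and taking $p=1/2$ gives the second.

For the third, let $\sigma_0=0$ and $\Delta_0=1$. For $l\ge1$, let $\sigma_l$ and $\Delta_l$ be the time and size of the $l$-th jump of $\sqrt{\bar L}$. At each $\sigma_l$ we have $\bar L=L$. The strong Markov property and the first identity then give
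$$\frac1H=\mathbb E_1\int_0^\infty\frac{\sqrt{\bar L(s)}}{\bar L(s)}\,ds=\sum_l\mathbb E_1\Big[\Delta_l\int_{\sigma_l}^\infty\frac{ds}{\bar L(s)}\Big]=\frac1{K_0}\sum_l\mathbb E_1\frac{\Delta_l}{L(\sigma_l)}.$$
By a change of measure, the last sum equals $\sum_l\mathbb E_0[\Delta_l\mathbf 1\{\sigma_l<\infty\}]=\mathbb E_0\sqrt{\bar L(\infty)}$. $\square$

## References

Adler S, Moharrami M, Subramanian VG (2022) Learning to admit optimally in an $M/M/k/k+N$ queueing system with unknown service rate. arXiv:2202.02419.

Anselmi J, Gaujal B, Rebuffi LS (2022) Reinforcement learning in a birth and death process: Breaking the dependence on the state space. *NeurIPS*.

Cappé O, Garivier A, Maillard OA, Munos R, Stoltz G (2013) Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.* 41(3).

Cohen A, Subramanian V, Zhang Y (2024) Learning-based optimal admission control in a single-server queuing system. *Stochastic Systems* 14(1).

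Eick SG (1988) The two-armed bandit with delayed responses. *Ann. Statist.* 16(1).

Ekström E, Kitapbayev Y, Milazzo A, Tolonen-Weckström T (2024) An irreversible investment problem with a learning-by-doing feature. arXiv:2406.16493.

Epstein B, Sobel M (1955) Sequential life tests in the exponential case. *Ann. Math. Statist.* 26(1).

Joulani P, György A, Szepesvári C (2013) Online learning under delayed feedback. *ICML*.

Kella O, Whitt W (1992) Useful martingales for stochastic storage processes with Lévy input. *J. Appl. Probab.* 29(2).

Krishnan KR, Ott TJ (1986) State-dependent routing for telephone traffic: Theory and results. *IEEE Conf. Decision and Control*.

Lai TL, Robbins H (1985) Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6(1).

Laiho T, Murto P, Salmi J (2025) Gradual learning from incremental actions. *Theoretical Economics* 20(1).

Lattimore T (2015) The Pareto regret frontier for bandits. *NeurIPS*.

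Riedel F, Su X (2011) On irreversible investment. *Finance Stoch.* 15(4).

Schlisselberg O, Cohen I, Lancewicki T, Mansour Y (2025) Delay as payoff in MAB. *AAAI*. arXiv:2408.15158.

Weber L, Bušić A, Zhu J (2024) Reinforcement learning and regret bounds for admission control. *ICML*. arXiv:2406.04766.
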